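# Adaptive Memory Momentum at Every Learning Rate: Unconditional Convergence and Optimal Rates on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Memory (AM) method of Topollai and Choromanska holds the learning rate $\eta$ fixed and recomputes the momentum coefficient from a two-plane model of the loss. We ask how far momentum alone can compensate for the choice of $\eta$, and we answer the question for exact gradients. With its cap set to one, the linearized AM rule converges at **every** $\eta>0$ on every smooth convex function that is bounded below and has a Lipschitz Hessian. On quadratics with spectrum in $[\mu,L]$, it gains a constant factor in accuracy every $O(1/(\eta\mu)+\eta L)$ iterations, without knowing $\mu$ or $L$. This is the accelerated order $\sqrt{L/\mu}$ when $\eta=1/\sqrt{\mu L}$. A matching lower bound holds at every $\eta$ for all sequences of momentum coefficients, including sequences chosen with full knowledge of the objective. The linearization is essential: the original rule, which uses exact function values, can converge only polynomially on strongly convex functions with condition number arbitrarily close to one.

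## 1 INTRODUCTION

Momentum is usually implemented as a moving average of the gradients $g_t=\nabla f(x_t)$:

$$d_{t+1}=\beta_t d_t+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta d_{t+1}. \tag{1}$$

We start from $d_1=g_0$ and $x_1=x_0-\eta g_0$. Topollai and Choromanska (2025) keep $\eta$ fixed and select $\beta_t$ by a proximal step on the maximum of two planes. One is the tangent plane at $x_t$. The other has slope $d_t$ and lies at height $\Delta_t$ above $f(x_t)$. With their extra regularizer switched off ($\lambda=0$, as in their analysis), this gives

$$\beta_t=\operatorname{Clip}_{[0,\beta_{\max}]}\frac{\Delta_t/\eta-\langle d_t-g_t,g_t\rangle}{\|d_t-g_t\|^2}. \tag{2}$$

Their deterministic method, AM-MGD, uses $\Delta_t=f(x_{t-1})-f(x_t)$ and $\beta_{\max}=1$. To reduce noise, their stochastic method uses the linearization $\Delta_t=\eta\langle g_t,d_t\rangle$ and a cap $\beta_{\max}<1$. Equation (2) then becomes

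$$\beta_t=\min\Big\{\beta_{\max},\ \frac{\|g_t\|^2}{\|d_t-g_t\|^2}\Big\}. \tag{3}$$

We call (1) with (3) **AM**, and we allow any $\beta_{\max}\in[0,1]$. When $d_t=g_t$ the coefficient has no effect, and we set $\beta_t=\beta_{\max}$.

The authors observe that their method tolerates unusually large learning rates. Their theorems do not address this, since they take $\eta=T^{-1/2}$ for a horizon $T$. How large may $\eta$ be when only the momentum adapts, and what is the best rate that can be achieved at each $\eta$? **We establish four results.**

**i) Motivation.** On quadratics, the linearized rule computes the coefficient that brings $x_{t+1}$ closest to the minimizer, until its cap first binds. At every step it does at least as well as a gradient step from the same point.

**ii) Optimal rates on quadratics.** Uncapped AM converges linearly at every learning rate, on the time scale $1/(\eta\mu)+\eta L$. No choice of coefficients in $[0,1]$ improves this order.

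**iii) Convergence beyond quadratics.** On smooth convex functions with a Lipschitz Hessian, uncapped AM converges from every starting point at every learning rate. Under strong convexity the convergence is linear, and the quadratic rate holds in an explicit neighborhood of the minimizer.

**iv) The role of the momentum plane.** AM-MGD can fail to converge linearly even when the condition number is arbitrarily close to one.

## 2 RELATED WORK

### 2.1 Momentum Methods

Polyak (1964) showed that constant, jointly tuned parameters accelerate the heavy-ball method on quadratics. Goujaud et al. (2023) proved that no constant tuning does so on all smooth strongly convex functions, and Hernanz (2026) found the sharp constant. Ma and Zhang (2026) give a lower bound for predetermined schedules on smooth convex functions. Our lower bound concerns a different restriction: $\eta$ in (1) is prescribed, the coefficients are arbitrary, and the objective is quadratic.

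Orvieto (2026) obtains acceleration under a Lipschitz Hessian by tuning both parameters to derivative bounds and to the initial error. That guarantee covers a larger region than our local one, whereas our convergence result needs no tuning. We use the same classical Störmer–Verlet energy (Hairer et al., 2006), whose defect is the error of the trapezoidal rule.

### 2.2 Model-Based and Minimal-Error Methods

Topollai and Choromanska (2025, Supplement B) derive the one-step optimal coefficient, note that it contains an unknown inner product with $x_t-x^*$, and use it to motivate overestimation. Such inner products can be tracked recursively when the optimal value or a consistent equation is available (Goujaud et al., 2022; Lorenz and Winkler, 2023; Zeng et al., 2023; Jin and Huang, 2024). Our Lemma A.3 is a recursion of this kind. AM, however, uses neither function values nor residuals.

On quadratics, conjugate gradients and the method of Goujaud et al. (2022) already reach the accelerated order by adapting both parameters. Our contribution is a guarantee at every prescribed learning rate, for a rule that also converges on non-quadratic functions.

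### 2.3 Adaptive Methods

Robustness to the learning rate is normally obtained by adapting the step size (Ward et al., 2019; Malitsky and Mishchenko, 2020; Islamov et al., 2025). Sun et al. (2021) adapt the momentum, report robustness to large learning rates, and leave acceleration open. We know of no earlier rule for $\beta_t$ in (1) that is proved to converge at all learning rates, or to be optimal in order at each of them.

## 3 METHOD

### 3.1 A Simple Motivation

Let $f$ be a strongly convex quadratic with minimizer $x^*$. The coefficient that minimizes $\|x_{t+1}-x^*\|$ over all real values is

$$\beta_t^\circ=\frac{\langle d_t-g_t,x_t-x^*\rangle/\eta-\langle d_t-g_t,g_t\rangle}{\|d_t-g_t\|^2}.$$

This has the form (2), with the ideal height $\Delta_t=\langle d_t-g_t,x_t-x^*\rangle$. Since the Hessian is constant and symmetric,

$$\langle d_t-g_t,x_t-x^*\rangle=\langle d_t-g_{t-1},x_t-x^*\rangle+\eta\langle g_t,d_t\rangle .$$

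The first term on the right vanishes at $t=1$. It also vanishes after any step that used $\beta^\circ$, by the optimality condition for that step. The linearization $\eta\langle g_t,d_t\rangle$ therefore equals the ideal height, while the exact difference $f(x_{t-1})-f(x_t)$ exceeds it.

### 3.2 The Memory Update Is a Reflection

Suppose $\beta_{\max}=1$ and the gradients are nonzero. For any objective, $u_t=d_t/\|d_t\|^2$ satisfies

$$\|d_{t+1}\|^2=\beta_t\|d_t\|^2,\qquad u_{t+1}=u_t+\frac{(1-2\langle g_t,u_t\rangle)_+}{\|g_t\|^2}\,g_t, \tag{4}$$

as we verify in Supplement D. If $u_t$ lies outside the half-space $\{u:\langle g_t,u\rangle\ge 1/2\}$, it is reflected in the boundary. Otherwise it is unchanged. This is a step of the reflection method of Motzkin and Schoenberg (1954). In particular, the steps of AM never get longer, however large $\eta$ is.

### 3.3 Convergence Guarantees on Quadratics

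In this subsection $f:\mathbb R^n\to\mathbb R$ is quadratic, with Hessian spectrum in $[\mu,L]$, $\mu>0$, and minimum value $f^*$. Set

$$\kappa=\frac L\mu,\qquad C_\eta=\frac1{\eta\mu}+\frac54\eta L,\qquad N_\eta=\max\Big\{\frac1{\eta\mu},\,\eta L\Big\}.$$

**Theorem 3.1 (One-step optimality).** *Run AM with any $\eta>0$ and $\beta_{\max}\in[0,1]$. Whenever $d_t\ne g_t$,*

$$\beta_t\le\frac{\|g_t\|^2}{\|d_t-g_t\|^2}\le\beta_t^\circ .$$

*The second inequality is an equality if $\beta_s<\beta_{\max}$ for all $1\le s<t$. For every $t$,*

$$\|x_{t+1}-x^*\|\le\|x_t-\eta g_t-x^*\|.$$

**Theorem 3.2 (Linear convergence at every learning rate).** *Suppose that*

$$(1-\beta_{\max})\big(\eta L+\tfrac12\big)\le1, \tag{5}$$

*which holds for every $\eta>0$ when $\beta_{\max}=1$. Then AM satisfies, for all $t\ge1$,*

$$f(x_t)-f^*\le(1+\eta^2L^2)\Big(1-\frac1{C_\eta}\Big)^{t-1}\big(f(x_0)-f^*\big).$$

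At $\eta=1/\sqrt{\mu L}$ we have $C_\eta=\frac94\sqrt\kappa$. Missing this learning rate by a factor $R$ in either direction increases $C_\eta$ by at most the factor $R$. A prefactor of order $\eta^2L^2$ is unavoidable for large $\eta$, because the first step is a gradient step.

**Theorem 3.3 (Lower bound for all momentum rules).** *Let $0<\mu<L$, $\eta>0$ and $T\ge1$. There are a quadratic on $\mathbb R^{T+1}$ with spectrum in $[\mu,L]$ and a point $x_0\ne x^*$ such that, for every sequence $\beta_1,\beta_2,\ldots\in[0,1]$ and every $t\le T$, iteration (1) satisfies*

$$f(x_t)-f^*\ge\exp\Big(-\frac{4t}{(1-1/\kappa)N_\eta}\Big)\big(f(x_0)-f^*\big).$$

The instance is fixed before the coefficients are chosen. The bound therefore covers schedules, restarts, randomized rules, and rules that know $f$ completely. Since $C_\eta\le\frac94N_\eta$, the exponent of AM is within a factor $9/(1-1/\kappa)$ of the best possible at every learning rate.

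The constant in Theorem 3.3 is sharp as $\kappa\to\infty$. To see this, take the constant coefficient $\beta=\rho^2$ with $\rho=(N_\eta-1)/(N_\eta+1)$. For a Hessian eigenvalue $z$, the characteristic polynomial is $r^2-(1+\beta-(1-\beta)\eta z)r+\beta$. Both roots have modulus $\rho$, because $1/N_\eta\le\eta z\le N_\eta$. The function error then decays with asymptotic factor at most $\rho^2\le e^{-4/N_\eta}$.

Thus, on worst-case ill-conditioned quadratics, adaptation gains essentially nothing over a perfectly tuned constant. What AM provides is the same order of rate without tuning the momentum.

### 3.4 Convergence Guarantees Beyond Quadratics

**Assumption 3.4 (Smooth convexity).** The function $f$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz.

**Assumption 3.5 (Lipschitz Hessian).** The Hessian $\nabla^2f$ is $M$-Lipschitz in operator norm.

**Theorem 3.6 (Convex convergence).** *Under Assumptions 3.4 and 3.5, AM with $\beta_{\max}=1$ satisfies $f(x_t)\to\inf f$ for every $\eta>0$ and every $x_0$.*

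No minimizer needs to exist. In particular, the theorem covers logistic regression on any finite data set, separable or not.

**Theorem 3.7 (Strongly convex convergence).** *Under the hypotheses of Theorem 3.6, suppose also that $f$ is $\mu$-strongly convex.*

*(a) For every $\eta>0$ and $x_0$, there is $\theta<1$ such that $f(x_t)-f^*=O(\theta^t)$.*

*(b) If $\eta^2C_\eta^2M\|\nabla f(x_0)\|\le1/7$, then for all $t\ge1$,*

$$f(x_t)-f^*\le(1+\eta^2L^2)\Big(1-\frac1{5C_\eta}\Big)^{t-1}\big(f(x_0)-f^*\big).$$

For $\eta\le1/\sqrt{\mu L}$ we have $\eta C_\eta\le9/(4\mu)$. The hypothesis of (b) then follows from $M\|\nabla f(x_0)\|\le\mu^2/36$. Up to a constant, this is the classical region of quadratic convergence of Newton's method.

## 4 WHAT MATTERS WHEN ADAPTING $\beta$

### 4.1 Choice of $\beta_{\max}$

The rate in Theorem 3.2 does not deteriorate as $\beta_{\max}\to1$. By contrast, a fixed $\beta$ has worst-case asymptotic factor at least $\beta$ in function value, since its characteristic roots have product $\beta$. A cap that is too low does cause harm, and condition (5) is necessary up to a constant.

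**Proposition 4.1.** *Let $\beta_{\max}<1$ and $(1-\beta_{\max})\eta L\ge2(1+\beta_{\max})$. On $f(x)=Lx^2/2$, every sequence $\beta_t\in[0,\beta_{\max}]$ gives $|x_t|\ge|x_0|$ for all $t$.*

### 4.2 Choice of the Momentum Plane

**Theorem 4.2 (Overestimation destroys linear convergence).** *Consider AM-MGD on $\mathbb R^2$.*

*(a) Let $f(x)=\frac\mu2\|x\|^2$. Start from any linearly independent $x_1,d_1$, with $x_0=x_1+\eta d_1$. There is $c_0>0$ such that, for all $t\ge1$,*

$$\|x_t\|^2\ge\begin{cases}c_0\,t^{\frac12-\frac1{\eta\mu}},&\eta\mu<2,\\ c_0,&\eta\mu\ge2.\end{cases}$$

*(b) Let $\eta\mu\le2/3$. There are $C^\infty$ functions satisfying Assumptions 3.4 and 3.5, with minimizer $0$ and Hessian uniformly as close to $\mu I$ as desired, on which the first bound holds from the standard initialization $d_1=\nabla f(x_0)$.*

By Theorem 3.7, uncapped AM converges linearly on the functions in (b). The exponent in Theorem 4.2 is large when $\eta\mu$ is small, so the slowdown need not be visible in short experiments.

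## 5 DISCUSSION AND FUTURE WORK

At a prescribed learning rate, the best time scale that momentum can achieve on quadratics is of order $\max\{1/(\eta\mu),\eta L\}$. The linearized AM rule attains it, and it remains convergent on a broad class of non-quadratic functions.

The results have limits. They concern exact gradients and $\lambda=0$, and we report no experiments. Acceleration still requires $\eta$ of order $1/\sqrt{\mu L}$. Theorem 3.6 gives no rate, and the rate in Theorem 3.7(a) depends on the function and the starting point. Open directions include (i) explicit global rates under a Lipschitz Hessian, (ii) the exact worst-case constant of AM, and (iii) stochastic and preconditioned variants, for which the identity (4) offers a starting point.

# Supplement

## A BASIC IDENTITIES AND POTENTIALS

Replacing $f$ by $\eta(f-\inf f)$ and $d_t$ by $\eta d_t$ changes neither the iterates nor the coefficients. We therefore assume $\eta=1$ and $\inf f=0$. In terms of the original constants, write

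$$a=\eta\mu,\qquad b=\eta L,\qquad m=\eta M,\qquad C=\frac1a+\frac54b.$$

Quadratics have $m=0$. In the strongly convex case we translate so that $x^*=0$. We use the standard bounds $\|\nabla f\|^2\le2bf$ and, under strong convexity, $2f(x)\ge a\|x\|^2$ and $\|\nabla f(x)\|\ge a\|x\|$. Set

$$f_t=f(x_t),\qquad\gamma_t=1-\beta_t,\qquad\delta_t=\|d_t\|^2,\qquad e_t=\|g_t\|^2-\beta_t\|d_t-g_t\|^2 .$$

**Lemma A.1.** *For any coefficient $\beta_t$,*

$$\delta_{t+1}=\beta_t\delta_t+\gamma_te_t, \tag{6}$$

$$\langle g_t,d_{t+1}+\beta_td_t\rangle=\beta_t\delta_t+e_t, \tag{7}$$

$$2\langle g_t,d_{t+1}\rangle=\delta_{t+1}+\gamma_t\|g_t\|^2+\beta_te_t. \tag{8}$$

*Proof.* For (6), use $\delta_{t+1}=\beta_t\delta_t+\gamma_t\|g_t\|^2-\beta_t\gamma_t\|d_t-g_t\|^2$. Both sides of (7) equal $\gamma_t\|g_t\|^2+2\beta_t\langle g_t,d_t\rangle$. For (8), expand the left side of $\|d_{t+1}-g_t\|^2=\beta_t^2\|d_t-g_t\|^2=\beta_t(\|g_t\|^2-e_t)$. ∎

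For AM we have $e_t\ge0$, and $e_t=0$ unless $\beta_t=\beta_{\max}$. By (8) and $d_1=g_0$, it follows that for every $t\ge1$,

$$\langle g_{t-1},d_t\rangle\ge\tfrac12\delta_t,\qquad\langle g_t,d_t\rangle\ge\big(\tfrac12-b\big)\delta_t. \tag{9}$$

The second inequality uses $\|g_t-g_{t-1}\|\le b\|d_t\|$.

If $\psi'$ is $\ell$-Lipschitz, the trapezoidal rule for $\int_0^1\psi$ has error at most $\ell/12$. Apply this to the directional derivative of $f$ along the last step:

$$r_t:=2f_t-2f_{t-1}+\langle g_t+g_{t-1},d_t\rangle,\qquad|r_t|\le\tfrac m6\|d_t\|^3 .$$

With $c=b+\frac12$, define

$$U_t:=2f_{t-1}-\langle g_{t-1},d_t\rangle=2f_t+\langle g_t,d_t\rangle-r_t,\qquad V_t:=U_t+c\,\delta_t. \tag{10}$$

**Lemma A.2 (Energy).** *Under Assumptions 3.4 and 3.5, AM satisfies*

$$V_t\ge2f_t+\delta_t,\qquad V_t\ge f_{t-1},\qquad V_1\le2(1+b^2)f_0 .$$

*If (5) holds, then $V_{t+1}\le V_t-\delta_t+r_t$.*

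*Proof.* Smoothness and (9) give

$$2f_t\le2f_{t-1}-2\langle g_{t-1},d_t\rangle+b\delta_t=V_t-\langle g_{t-1},d_t\rangle-\tfrac12\delta_t\le V_t-\delta_t .$$

The second bound follows from $\langle g_{t-1},d_t\rangle\le\sqrt{2bf_{t-1}\delta_t}\le f_{t-1}+b\delta_t/2$. The third follows from $V_1=2f_0+(b-\frac12)\|g_0\|^2$.

By (10) and (7),

$$U_t-U_{t+1}=\langle g_t,d_t+d_{t+1}\rangle-r_t=\beta_t\delta_t+e_t+\gamma_t\langle g_t,d_t\rangle-r_t .$$

By (6), $\delta_t-\delta_{t+1}=\gamma_t(\delta_t-e_t)$. By (9), $\langle g_t,d_t\rangle\ge(1-c)\delta_t$. Hence

$$V_t-V_{t+1}\ge\delta_t+(1-c\gamma_t)e_t-r_t .$$

If $e_t>0$, then $\gamma_t=1-\beta_{\max}$, so $c\gamma_t\le1$ by (5). The middle term is therefore nonnegative. ∎

In the strongly convex case, define

$$K_t:=U_t-\langle d_t,x_t\rangle,\qquad q_t:=2f_t-\langle g_t,x_t\rangle .$$

The trapezoidal bound on the segment $[0,x_t]$ gives $|q_t|\le\frac m6\|x_t\|^3$.

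**Lemma A.3 (Alignment).** *We have $K_1=q_0$ and*

$$K_{t+1}=\beta_t(K_t-e_t+r_t)+\gamma_tq_t, \tag{11}$$

$$V_t\le2K_t+C\delta_t. \tag{12}$$

*Proof.* The value of $K_1$ follows from $d_1=g_0$ and $x_1=x_0-g_0$. Using the two expressions in (10),

$$K_{t+1}=2f_t-\langle g_t,d_{t+1}\rangle-\beta_t\langle d_t,x_t\rangle-\gamma_t\langle g_t,x_t\rangle+\delta_{t+1},$$

$$K_t=2f_t+\langle g_t,d_t\rangle-r_t-\langle d_t,x_t\rangle .$$

Therefore

$$K_{t+1}-\beta_tK_t=\gamma_tq_t+\beta_tr_t+\delta_{t+1}-\langle g_t,d_{t+1}+\beta_td_t\rangle .$$

By (6) and (7), the last two terms sum to $-\beta_te_t$. This proves (11).

Now let $y=x_{t-1}-d_t/2=x_t+d_t/2$. Strong convexity and smoothness give $a\|y\|^2\le2f(y)\le U_t+b\delta_t/4$. Hence

$$V_t-2K_t=2\langle d_t,y\rangle-\delta_t-U_t+c\delta_t\le2\langle d_t,y\rangle-a\|y\|^2+\big(\tfrac54b-\tfrac12\big)\delta_t .$$

Since $2\langle d_t,y\rangle-a\|y\|^2\le\delta_t/a$, this proves (12). ∎

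## B PROOFS OF THE UPPER BOUNDS ON QUADRATICS

For a quadratic, $r_t=q_t=0$. Thus $K_1=0$ and $K_{t+1}=\beta_t(K_t-e_t)$. It follows that $K_t\le0$ for all $t$, with equality if $e_s=0$ for all $s<t$.

*Proof of Theorem 3.1.* Since $2f_t=\langle g_t,x_t\rangle$, equation (10) gives $\langle d_t-g_t,x_t\rangle=\langle g_t,d_t\rangle-K_t$. Therefore

$$\beta_t^\circ=\frac{\|g_t\|^2-K_t}{\|d_t-g_t\|^2},$$

which proves the claims about the coefficients. The convex function $\beta\mapsto\|x_t-g_t-\beta(d_t-g_t)\|$ is nonincreasing on $[0,\beta_t^\circ]$, so its value at $\beta_t$ is at most its value at $0$. If $d_t=g_t$, the two values coincide. ∎

*Proof of Theorem 3.2.* By (12) and $K_t\le0$, we have $V_t\le C\delta_t$. Lemma A.2 then gives

$$V_{t+1}\le V_t-\delta_t\le(1-1/C)V_t .$$

Conclude using $2f_t\le V_t$ and $V_1\le2(1+b^2)f_0$. ∎

## C PROOF OF THE LOWER BOUND

We use the standard description of iterates by polynomials (see Nemirovski, 1992). The new ingredients are two constraints that the moving-average form (1) imposes on these polynomials.

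On a quadratic with Hessian $A$, we have $x_t=p_t(A)x_0$ and $d_t=h_t(A)x_0$, where

$$p_0=1,\qquad h_1=z,\qquad p_t=p_{t-1}-h_t,\qquad h_{t+1}=\beta_th_t+\gamma_tzp_t .$$

By induction, $\deg p_t\le t$, $h_t(0)=0$, $p_t(0)=1$ and $h_t'(0)=1$. Hence $p_t'(0)=-t$, whatever the coefficients.

**Lemma C.1 (Small learning rates).** *There is a probability measure $\nu_1$ on $[a,b]$, independent of the coefficients and of $t$, such that*

$$\int p_t^2\,d\nu_1\ge\exp\Big(-\frac{4at}{1-1/\kappa}\Big).$$

*Proof.* We first locate the roots of $p_t$. For $z\le0$, induction gives $h_t\le0$ and $p_t\ge1$. For $\operatorname{Im}z>0$, put $J_t=\operatorname{Im}(\bar p_th_t)=\operatorname{Im}(\bar p_{t-1}h_t)$. Then

$$J_1=\operatorname{Im}z>0,\qquad J_{t+1}=\beta_tJ_t+\gamma_t|p_t|^2\operatorname{Im}z .$$

If $J_t>0$, then $p_t(z)\ne0$, and hence $J_{t+1}>0$. As $p_t$ has real coefficients, all its roots are real and positive. Thus

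$$p_t(z)=\prod_j(1-s_jz),\qquad s_j>0,\qquad\sum_js_j=t .$$

Let $\bar s=\frac12(\frac1a+\frac1b)$ and $\ell=\frac12(\frac1a-\frac1b)$. Let $\nu_1$ be the law of $z=1/(\bar s+\ell\cos\theta)$, where $\theta\in[0,\pi]$ has density $(1+\cos\theta)/\pi$. Define

$$\phi(y)=\frac1\pi\int_0^\pi\log|\cos\theta-y|\,(1+\cos\theta)\,d\theta,\qquad y\in\mathbb R .$$

Write $y=(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$. The factorization $2\zeta(y-\cos\theta)=(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})$ gives the expansion, valid in $L^2(0,\pi)$,

$$\log|\cos\theta-y|=-\log(2|\zeta|)-2\sum_{k\ge1}\frac{\operatorname{Re}(\zeta^k)}k\cos k\theta .$$

Hence $\phi(y)=-\log(2|\zeta|)-\operatorname{Re}\zeta$.

On $[-1,1]$, the continuous function $\phi(y)+y$ equals $-\log2$. Outside this interval $\zeta$ is real, and

$$\frac{d}{d\zeta}(\phi+y)=-\frac{(1+\zeta)^2}{2\zeta^2}\le0,\qquad\frac{dy}{d\zeta}<0 .$$

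So $\phi(y)+y$ is nondecreasing on $\mathbb R$. For $s>0$, this yields

$$\int\log|1-sz|\,d\nu_1(z)=\phi\Big(\frac{s-\bar s}\ell\Big)-\phi\Big(\frac{-\bar s}\ell\Big)\ge-\frac s\ell .$$

Summing over the $s_j$ and applying Jensen's inequality gives $\int p_t^2\,d\nu_1\ge e^{-2t/\ell}$. Finally, $1/\ell=2a/(1-1/\kappa)$. ∎

**Lemma C.2 (Large learning rates).** *There is a probability measure $\nu_2$ on $[a,b]$, independent of the coefficients and of $t$, such that*

$$\int p_t^2\,d\nu_2\ge\exp\Big(-\frac{4t}{b(1-1/\kappa)}\Big).$$

*Proof.* We first show that $|p_t(z)|\ge1$ whenever $\operatorname{Im}z=1$. Put $G_t=zp_t$, so that $G_t=G_{t-1}-zh_t$. Define

$$Q_t:=2\operatorname{Im}(\bar G_th_t)-|h_t|^2=2\operatorname{Im}(\bar G_{t-1}h_t)+|h_t|^2 .$$

The recursion for $h_{t+1}$ gives

$$\operatorname{Im}(\bar G_th_{t+1})=\beta_t\operatorname{Im}(\bar G_th_t),\qquad\operatorname{Im}(\bar h_{t+1}h_t)=\gamma_t\operatorname{Im}(\bar G_th_t).$$

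Therefore

$$Q_{t+1}-Q_t=|h_t|^2+|h_{t+1}|^2-2\operatorname{Im}(\bar h_{t+1}h_t)\ge0 .$$

Also $Q_1=|z|^2$ and $Q_t\le2|G_t||h_t|-|h_t|^2\le|G_t|^2$. Hence $|zp_t(z)|\ge|z|$, as claimed.

We transfer this bound to $[a,b]$ by the Bernstein–Walsh argument. Let

$$z(\zeta)=\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1}),\qquad\zeta_0=-ie^{-\tau},\qquad\sinh\tau=\frac2{b-a}.$$

Then $\operatorname{Im}z(\zeta_0)=1$ and $0<\tau\le2/(b-a)$. Let $\nu_2$ be the image under $z(\cdot)$ of the Poisson measure on the unit circle with pole $\zeta_0$. The function $\zeta^tp_t(z(\zeta))$ is a polynomial, so its squared modulus is subharmonic. Thus

$$\int p_t^2\,d\nu_2\ge|\zeta_0|^{2t}\,|p_t(z(\zeta_0))|^2\ge e^{-2\tau t}\ge e^{-4t/(b-a)}.\qquad∎$$

*Proof of Theorem 3.3.* Take $\nu=\nu_1$ if $a\le1/b$, and $\nu=\nu_2$ otherwise. Both measures have infinite support. Gauss quadrature therefore provides nodes $z_0,\dots,z_T\in[a,b]$ and positive weights $\omega_j$, summing to one, that integrate every polynomial of degree at most $2T+1$ exactly against $\nu$.

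Set $f(x)=\frac12\sum_jz_j(x^{(j)})^2$ and $x_0^{(j)}=\sqrt{\omega_j/z_j}$. For every coefficient sequence and every $t\le T$,

$$\frac{f_t}{f_0}=\sum_j\omega_jp_t(z_j)^2=\int p_t^2\,d\nu .$$

The lemmas complete the proof, since $\min\{a,1/b\}=1/N_\eta$. ∎

## D PROOFS OF SECTION 3.4

Here $\beta_{\max}=1$, so $\gamma_te_t=0$ and (6) becomes $\delta_{t+1}=\beta_t\delta_t$.

If some $g_t=0$, then $d_{t+1}=0$ and the method stays at a minimizer. All claims are trivial from that time on, and the estimates below apply before it. We therefore assume that all gradients are nonzero, so that $\beta_t>0$ and $\delta_t>0$.

Dividing (1) by $\delta_{t+1}$ gives

$$u_{t+1}=u_t+w_tg_t,\qquad w_t:=\frac{\gamma_t}{\delta_{t+1}}=\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge0 .$$

We have $\beta_t<1$ exactly when $2\langle g_t,d_t\rangle<\delta_t$. In that case $\gamma_t/\beta_t=(\delta_t-2\langle g_t,d_t\rangle)/\|g_t\|^2$. Hence $w_t\|g_t\|^2=(1-2\langle g_t,u_t\rangle)_+$, which proves (4).

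*Proof of Theorem 3.6.*

**Step 1: the steps tend to zero.** Convexity and (4) give

$$f_t-f_{t-1}\le-\langle g_t,d_t\rangle\le-\tfrac12\delta_t+\tfrac12\delta_tw_t\|g_t\|^2\le-\tfrac12\delta_t+b\delta_1w_tf_t .$$

Suppose $\delta_t\downarrow\delta_\infty>0$. Then $\sum_tw_t<\infty$. For large $t$ we have $f_t\le f_{t-1}/(1-b\delta_1w_t)$, so $(f_t)$ is bounded. The displayed inequality then gives $f_t-f_{t-1}\le-\delta_\infty/4$ for all large $t$. This contradicts $f\ge0$, so $\delta_t\to0$.

**Step 2: the values converge.** Once $m\|d_t\|\le3$, Lemma A.2 gives

$$V_{t+1}\le V_t-\tfrac12\delta_t. \tag{13}$$

As $V_t\ge0$, the sequence $V_t$ converges and $\sum_t\delta_t<\infty$. Since $\delta_t$ is nonincreasing, $t\delta_t\to0$. The bound $f_{t-1}\le V_t$ shows that the gradients are bounded. By (10), $V_t-2f_{t-1}\to0$. Thus $f_t$ converges to some $f_\infty$.

**Step 3: the limit is optimal.** Fix any point $y$. Since $\langle u_{t+1},d_{t+1}\rangle=1$, convexity gives

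$$\langle u_{t+1},x_{t+1}-y\rangle-\langle u_t,x_t-y\rangle=w_t\langle g_t,x_t-y\rangle-1\ge w_t\big(f_t-f(y)\big)-1 .$$

Sum over $1\le t<T$ and multiply by $\delta_T$:

$$\delta_T\sum_{t<T}w_t\big(f_t-f(y)\big)\le\|d_T\|\,\|x_T-y\|+T\delta_T-\delta_T\langle u_1,x_1-y\rangle .$$

The right side tends to zero, because $\|x_T-x_0\|^2\le T\sum_t\delta_t$ and $T\delta_T\to0$. The nonnegative weights $\delta_Tw_t$ sum to $1-\delta_T/\delta_1\to1$, and each fixed weight tends to zero. The left side therefore tends to $f_\infty-f(y)$. Hence $f_\infty\le f(y)$ for every $y$. ∎

For the strongly convex case, define

$$Z_t:=\frac{2K_t}{\delta_t}+C .$$

Lemmas A.2 and A.3 give $\delta_t\le V_t\le Z_t\delta_t$. In particular, $Z_t\ge1$.

**Lemma D.1.** *Suppose that at some time $s\ge1$ there is $R\ge Z_s$ with*

$$m\|d_s\|\le\tfrac16,\qquad m\,a^{-3/2}\sqrt R\,\|d_s\|\le\tfrac16 .$$

*Then $Z_t\le2R$ and $V_{t+1}\le(1-\frac1{4R})V_t$ for all $t\ge s$.*

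*Proof.* Since $\|d_t\|$ is nonincreasing, (13) holds for all $t\ge s$. Divide (11) by $\delta_{t+1}=\beta_t\delta_t$ and use $e_t\ge0$:

$$Z_{t+1}\le Z_t+\frac m3\|d_t\|+\frac{m\gamma_t\|x_t\|^3}{3\delta_{t+1}} .$$

By Lemma A.2, $a\|x_t\|^2\le2f_t\le2V_{t+1}\le2Z_{t+1}\delta_{t+1}$. Hence

$$(1-\xi_t)Z_{t+1}\le Z_t+\frac m3\|d_t\|,\qquad\xi_t:=\frac{2m}{3a}\gamma_t\|x_t\|. \tag{14}$$

Assume inductively that $Z_j\le2R$ for $s\le j\le t$. By (13) and $V_j\le2R\delta_j$,

$$\sqrt{V_j}-\sqrt{V_{j+1}}\ge\frac{\delta_j}{4\sqrt{V_j}}\ge\frac{\|d_j\|}{4\sqrt{2R}} .$$

Summing and using $V_s\le R\delta_s$ gives

$$\frac m3\sum_{j=s}^t\|d_j\|\le\frac{4\sqrt2}3\,mR\|d_s\|\le\frac R3 .$$

Next, $a\|x_j\|^2\le2f_j\le V_j\le2R\delta_j$. Also $\gamma_j\le2(1-\sqrt{\beta_j})$, so $\gamma_j\|d_j\|\le2(\|d_j\|-\|d_{j+1}\|)$. Therefore

$$\sum_{j=s}^t\xi_j\le\frac{4\sqrt2}3\,m\,a^{-3/2}\sqrt R\,\|d_s\|\le\frac13 .$$

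In particular, $\prod_{j=s}^t(1-\xi_j)\ge2/3$. Iterating (14) gives $\frac23Z_{t+1}\le R+\frac R3$, that is, $Z_{t+1}\le2R$. This closes the induction. The contraction follows from (13) and $V_t\le2R\delta_t$. ∎

*Proof of Theorem 3.7.* (a) By Theorem 3.6 and its proof, $f_t$, $x_t$, $g_t$ and $d_t$ all tend to zero. Hence $Z_s\delta_s=2K_s+C\delta_s\to0$. Lemma D.1 applies with $R=Z_s$ for all large $s$, and $2f_t\le V_t$ gives the claim.

(b) In our normalization, the hypothesis reads $\varepsilon:=mC^2\|g_0\|\le1/7$. Take $s=1$ and $R=\frac54C$. We have $K_1=q_0$, $\|x_0\|\le\|g_0\|/a$ and $1/a\le C$, so

$$Z_1\le C+\frac{m\|g_0\|}{3a^3}\le\Big(1+\frac\varepsilon3\Big)C\le R .$$

Since $C\ge1$, we also have

$$m\|d_1\|\le\varepsilon<\tfrac16,\qquad m\,a^{-3/2}\sqrt R\,\|d_1\|\le\varepsilon\sqrt{5/4}<\tfrac16 .$$

Lemma D.1 gives $V_t\le(1-\frac1{5C})^{t-1}V_1$. Lemma A.2 completes the proof. ∎

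## E PROOFS OF SECTION 4

*Proof of Proposition 4.1.* The hypothesis implies $b\ge2$ and $\gamma_tb\ge2(1+\beta_t)$ for all $t$. Thus $|x_1|=(b-1)|x_0|\ge|x_0|$. From $x_{t+1}=(1+\beta_t-\gamma_tb)x_t-\beta_tx_{t-1}$ we obtain

$$|x_{t+1}|\ge(1+\beta_t)|x_t|-\beta_t|x_{t-1}| .$$

By induction, $|x_t|$ is nondecreasing. ∎

*Proof of Theorem 4.2(a).* Put $k=a/2$. Here $g_t=ax_t$ and $f_{t-1}-f_t=\langle g_t,d_t\rangle+k\delta_t$. AM-MGD therefore uses

$$\beta_t=\min\Big\{1,\frac{\|g_t\|^2+k\delta_t}{\|d_t-g_t\|^2}\Big\}.$$

Thus $e_t\ge-k\delta_t$, with equality when $\beta_t<1$. Let $J_t=|\det(x_t,d_t)|$. Equations (6) and (1) give

$$\delta_{t+1}=\big(1-(1+k)\gamma_t\big)\delta_t,\qquad J_{t+1}=\beta_tJ_t. \tag{15}$$

By induction, $J_t$, $\delta_t$ and $\beta_t$ are all positive. Put $P_t=\prod_{1\le j<t}\beta_j$. Bernoulli's inequality gives $1-(1+k)\gamma_t\le\beta_t^{1+k}$, so $\delta_t\le\delta_1P_t^{1+k}$. Consequently,

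$$\|x_t\|^2\ge\frac{J_t^2}{\delta_t}\ge\frac{J_1^2}{\delta_1}P_t^{1-k}. \tag{16}$$

If $k\ge1$, or if $P_t$ does not tend to zero, then $\|x_t\|$ is bounded away from zero and we are done.

Suppose now that $k<1$ and $P_t\to0$. Define

$$y_t=\frac{\langle g_t,d_t\rangle}{\delta_t},\qquad\sigma_t=\frac{aJ_t}{\delta_t}\ge\sigma_1P_t^{-k}\to\infty .$$

Decomposing $g_t$ parallel and perpendicular to $d_t$ gives

$$\gamma_t=\frac{(1-2y_t-k)_+}{(1-y_t)^2+\sigma_t^2}\le\frac{2|1-y_t|}{(1-y_t)^2+\sigma_t^2}\le\frac1{\sigma_t}\to0 .$$

For large $t$ we thus have $\delta_t\le2\delta_{t+1}$, and (8) gives

$$2\langle g_t,d_{t+1}\rangle\ge\delta_{t+1}-k\delta_t\ge(1-2k)\delta_{t+1}.$$

Since $g_{t+1}=g_t-2kd_{t+1}$, it follows that $y_{t+1}\ge\frac12-3k$. For all large $t$, therefore,

$$\gamma_t\le\frac{5k}{\sigma_t^2}\le\frac{5k}{\sigma_1^2}P_t^{a}.$$

Hence $P_{t+1}^{-a}-P_t^{-a}=P_t^{-a}\big((1-\gamma_t)^{-a}-1\big)=O(1)$. This gives $P_t\ge c_1t^{-1/a}$ for some $c_1>0$. Substituting into (16) proves the claim, because $-(1-k)/a=\frac12-\frac1a$. ∎

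*Proof of Theorem 4.2(b).* Consider the run of part (a) with $x_0=(1,0)$ and $d_1=(a,\varepsilon)$, where $\varepsilon>0$. Then $J_1=\varepsilon>0$. Using (8), $e_t\ge-k\delta_t$ and $\beta_t\delta_t=\delta_{t+1}+k\gamma_t\delta_t$, we obtain

$$a\big(\|x_{t+1}\|^2-\|x_t\|^2\big)=a\delta_{t+1}-2\langle g_t,d_{t+1}\rangle\le-\big(1-\tfrac32a\big)\delta_{t+1}+k^2\gamma_t\delta_t .$$

For $a\le2/3$, equation (15) bounds the right side by $k^2(\delta_t-\delta_{t+1})$. Hence, for all $t\ge1$,

$$\|x_t\|^2\le\|x_1\|^2+\tfrac a4\delta_1=(1-a)^2+\tfrac{a^3}4+\big(1+\tfrac a4\big)\varepsilon^2 .$$

For small $\varepsilon$, this is less than $1-a<(1-a/2)^2$. So no iterate with $t\ge1$ lies in the closed ball $B$ of radius $a/2$ around $x_0$.

Fix $\chi\in C^\infty$ supported in $B$ with $\chi(x_0)=1$, and define

$$\tilde f(x)=\tfrac a2\|x\|^2+\varepsilon\,x^{(2)}\chi(x).$$

Its Hessian is Lipschitz and equals $aI+O(\varepsilon)$ uniformly. For small $\varepsilon$ it is strongly convex, with minimizer $0$. Moreover, $\tilde f(x_0)=a/2$, $\nabla\tilde f(x_0)=(a,\varepsilon)$, and $\tilde f$ agrees with the quadratic outside $B$. AM-MGD on $\tilde f$, started from $x_0$ with the standard initialization, therefore produces exactly the run above. Part (a) applies. ∎
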